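# Stationary Proximal Point Methods with Nonsummable Errors and a Characterization of UMD Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inexact proximal point methods for a maximal monotone operator with a null point in a uniformly convex and smooth Banach space $E$. We give a projection-free method whose root mean square residual is at most a small initial term plus the root mean square error, up to a factor arbitrarily close to one. With restarts, its averages converge strongly to the nearest null point when the errors are bounded by any prescribed null sequence. We then consider all methods with time-independent, absolutely summable coefficients which amplify errors by at most a fixed factor $K>1$ in $\ell_2(E)$. The best worst-case residual they reach in $N$ steps is $N^{-\Theta(1/h_N(E))}$, where $h_N(E)$ is the norm of the $E$-valued Hilbert transform on $N$ points. In particular, such methods attain a polynomial rate if and only if $E$ is a UMD space.

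**Keywords** Maximal monotone operator · Metric resolvent · $\varepsilon$-enlargement · Nonsummable errors · Hilbert transform · UMD space

**Mathematics Subject Classification (2020)** 47H05 · 47J25 · 46B20

## 1 Introduction

Let $E$ be a uniformly convex and smooth real Banach space with normalized duality mapping $J$. Let $A:E\to2^{E^*}$ be a maximal monotone operator with $S=A^{-1}0\ne\emptyset$, and let $J_r$, $r>0$, be its metric resolvent. When $E$ is a Hilbert space, the proximal point algorithm of Martinet [21] has the inexact form

$$y_n=J_r(y_{n-1}+e_n).\tag{1.1}$$

Rockafellar [24] proved that $\{y_n\}$ converges weakly to a point of $S$ if $\sum\|e_n\|<\infty$. Burachik, Iusem and Svaiter [5] measured the errors by enlargements $A^{\varepsilon_n}$, again under a summability condition. Solodov and Svaiter [25] and Takahashi, Takeuchi and Kubota [26] obtained strong convergence by adding projection steps.

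In 2019, Tuyen and Trang [27] gave a shrinking projection method with nonsummable errors in Banach spaces. For one operator and a fixed $r$, it reads

$$\begin{aligned}
&0\in J(y_n-x_n)+rA^{\varepsilon_n}y_n,\\
&C_{n+1}=\{z\in C_n:\langle y_n-z,J(x_n-y_n)\rangle\ge-r\varepsilon_n\},\\
&x_{n+1}\in C_{n+1},\qquad\|u-x_{n+1}\|^2\le\operatorname{dist}(u,C_{n+1})^2+\eta_{n+1}.
\end{aligned}\tag{1.2}$$

They showed that $x_n\to P_Su$ if $\varepsilon_n\to0$ and $\eta_n\to0$, and they also treated finite families of operators. The method needs projections onto a growing number of half-spaces, and the theorem does not cover errors which stay at a positive level $\delta$.

Such errors have been studied by several authors. Kimura [16] and Ibaraki [14] allowed them in the projection step. Zaslavski [29] and Le, Mordukhovich and Théra [18] allowed them in the resolvent step in Hilbert spaces. For nonexpansive mappings in normed spaces, the estimates of Bravo, Cominetti and Pavez-Signé [4] and of Lee [19] give residuals of order $n^{-1/2}+\delta\sqrt n$ and $n^{-1}+\delta\log n$, respectively. In these two bounds the errors accumulate. Moreover, metric resolvents need not be nonexpansive outside Hilbert spaces.

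This raises two questions. Can the accumulation of errors be prevented in the setting of [27]? If so, how much speed must be given up? We answer them for *stationary methods*. Such a method is given by real numbers $a_k$ with $\sum_{k\ge1}|a_k|<\infty$, and for $u\in E$ and $n\ge0$ it sets

$$z_n=u+\sum_{k=1}^na_k(y_{n-k}-u)+e_n,\qquad0\in J(y_n-z_n)+rA^{\varepsilon_n}y_n.\tag{1.3}$$

Its *symbol* is $L(\zeta)=1-\sum_{k\ge1}a_k\zeta^k$, and its *residual* is $d_n=z_n-y_n$, so that $Jd_n\in rA^{\varepsilon_n}y_n$. The class contains (1.1) and its relaxed, inertial, multistep and Tikhonov regularized versions with constant parameters.

In this paper, we use the *fractional method* with parameters $0<\beta<1$ and $2\le N\le\infty$, whose symbol is

$$L(\zeta)=(1-q\zeta)^\beta,\qquad q=1-1/N.\tag{1.4}$$

For this method, $z_n-e_n$ is a convex combination of $u,y_0,\dots,y_{n-1}$. Let $h_N(E)$ be the norm of the $E$-valued Hilbert transform on $N$ points. We prove the following.

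a) If $\beta h_N(E)<1/7$, then errors do not accumulate in mean square, however long the method runs (Theorem 3.2). Restarts and averaging give strong convergence to $P_Su$ without projections, for errors bounded by any prescribed null sequence (Theorem 3.4).

b) Among all stationary methods which amplify errors by at most $K>1$ in $\ell_2(E)$, the rate exponent $1/h_N(E)$ is optimal up to constants depending only on $K$ (Theorem 3.6 and Corollary 3.7).

c) Such methods can have a polynomial rate exactly when $E$ is a UMD space (Corollary 3.8).

The coefficients in (1.4) are tempered Grünwald–Letnikov weights [20]. Related continuous-time equations appear in [8, 12], and Jin, Li and Zhou [15] proved maximal regularity of fractional schemes for linear operators in UMD spaces. Coulhon and Lamberton [9] characterized UMD spaces by a linear maximal regularity property. Our proofs adapt three ideas from feedback theory: the multipliers of Zames and Falb [28], the lossless S-procedure of Megretski and Treil [22], and Bode's relation between gain and phase [2]. Section 4 contains applications, and Section 5 an explicit example.

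## 2 Preliminaries

Throughout, $E$ is uniformly convex and smooth, and $r>0$ is fixed. Then $E$ is reflexive and has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. The functional $Jx$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The space $\ell_2(E)$ is also uniformly convex [10] and smooth, and its duality mapping acts coordinatewise.

If $A$ is maximal monotone, the inclusion $0\in J(y-z)+rAy$ has a unique solution $y=J_rz$ for every $z\in E$ (see [23]). The set $S=A^{-1}0$ is closed and convex, and $P_S$ denotes the metric projection onto it. For $\varepsilon\ge0$, the enlargement of $A$ is

$$A^\varepsilon y=\{v\in E^*:\langle x-y,x^*-v\rangle\ge-\varepsilon\ \text{ for all }x\in E,\ x^*\in Ax\}.$$

Since $A=A^0\subset A^\varepsilon$, the inclusion in (1.3) is always solvable. A *run* of (1.3) is any choice of solutions. We write

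$$[x]_n=\Big(\frac1n\sum_{k<n}\|x_k\|^2\Big)^{1/2},\qquad\bar\varepsilon_n=\frac1n\sum_{k<n}\varepsilon_k,\qquad\delta_n=[e]_n+2\sqrt{r\bar\varepsilon_n}.$$

For a real $n\times n$ matrix $B$, let $\|B\|_E$ be its operator norm on $\ell_2^n(E)$. Thus $\|B\|_{\mathbb R}$ is the spectral norm. Let $H_N$ be the $N\times N$ matrix with entries $1/(j-k)$ off the diagonal and zeros on it, and put

$$h_N=h_N(E)=\|H_N\|_E,\qquad h_\infty=\sup_Nh_N.$$

Clearly $1\le h_2\le h_3\le\cdots$ and $h_N(\ell_2(E))=h_N(E)$. Recall that $E$ is a UMD space if martingale differences are unconditional in $L_2(E)$. Examples are the Lebesgue, Sobolev and Schatten spaces with exponent $1<p<\infty$.

For a power series $\phi=\sum\phi_k\zeta^k$, let $T_n(\phi)$ be the lower triangular matrix with entries $\phi_{j-k}$, $0\le k\le j<n$. Then $T_n(\phi\psi)=T_n(\phi)T_n(\psi)$, and the first equation in (1.3) says that

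$$T_n(L)(y-u)=e-d,\tag{2.1}$$

where $u$ is regarded as a constant sequence. For $0<\beta<1$, we have $(1-\zeta)^\beta=1-\sum_{k\ge1}w_k\zeta^k$, where the $w_k$ are positive and decreasing, and

$$w_k=\frac\beta k\prod_{j=1}^{k-1}\Big(1-\frac\beta j\Big),\qquad1-\sum_{j=1}^kw_j=\prod_{j=1}^k\Big(1-\frac\beta j\Big)\le(k+1)^{-\beta}.\tag{2.2}$$

We shall use the following known results.

**Lemma 2.1** [6] *Let $A$ be maximal monotone. If $v_1\in A^{\varepsilon_1}y_1$ and $v_2\in A^{\varepsilon_2}y_2$, then $\langle y_1-y_2,v_1-v_2\rangle\ge-2(\varepsilon_1+\varepsilon_2)$.*

**Lemma 2.2** [1, 3, 7] *A Banach space is a UMD space if and only if $h_\infty<\infty$.*

**Lemma 2.3** (Hytönen and Naor; see [13, Theorem 1.2]) *If $E$ is uniformly convex, there are $C>0$ and $\vartheta\in[0,1)$ such that $h_N(E)\le C(\log N)^\vartheta$ for all $N\ge2$.*

## 3 Main Results

We begin by constructing the weights with which the monotonicity inequalities will be added.

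**Lemma 3.1** *Let $L$ be given by (1.4), and suppose that $\tau=\beta h_N(E)<1/7$. For every $n\ge1$, there is a symmetric $n\times n$ matrix $Z$ such that*

i) *its off-diagonal entries are nonpositive, its row sums are nonnegative, and its diagonal entries are at most $2$;*

ii) $\|Z\,T_n(1/L)-I\|_E\le2\tau/(1-2\tau)$.

*Proof* Write $(1-q\zeta)^{\beta/2}=1-\sum_{k\ge1}c_k\zeta^k$. By (2.2), the $c_k$ are positive and decreasing, with sum at most $1$. Put

$$V_n=T_n\big((1-q\zeta)^{\beta/2}\big),\qquad Z=V_n^TV_n.$$

For $j>k$, we have

$$Z_{jk}=-c_{j-k}+\sum_{j<l<n}c_{l-j}c_{l-k}\le0,$$

and $Z_{jj}\le1+\sum c_k^2\le2$. The vector $V_n(1,\dots,1)^T$ is nonnegative and decreasing, so its image under $V_n^T$ is nonnegative. This proves i).

For ii), note that $Z\,T_n(1/L)=V_n^TV_n^{-1}$. This matrix is continuous in $q$, so the case $N=\infty$ follows from the case $N<\infty$, which we now assume. Let $(Ux)_k=x_{k-1}$ be the shift on $\ell_2(\mathbb Z;E)$, and put

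$$H=\sum_{k\ge1}\frac{q^k}k(U^k-U^{-k}).$$

There are $N$ partitions of $\mathbb Z$ into intervals of length $N$. Apply $H_N$ on each interval and average over the partitions. The result is convolution with the kernel $(1-|k|/N)_+/k$, $k\ne0$, which therefore has norm at most $h_N$. The $\ell_1$ distance between this kernel and that of $H$ is at most

$$2\sum_{k=1}^N\frac{k-1}{2N^2}+\frac2N\sum_{k>N}q^k<2.$$

Hence $\|H\|\le3h_N$. The operators $V=(I-qU)^{\beta/2}$ and $\widetilde V=(I-qU^{-1})^{\beta/2}$ satisfy $V\widetilde V^{-1}=\exp(-\beta H/2)$, and so

$$\|V\widetilde V^{-1}-I\|\le e^{3\tau/2}-1\le2\tau.$$

Let $P$ be the coordinate projection onto the subspace $Y$ of sequences vanishing at all indices $k\ge n$. The operators $\widetilde V^{\pm1}$ preserve $Y$, and $PV^{\pm1}P=PV^{\pm1}$. Thus, on $Y$, the inverse of $PV\widetilde V^{-1}$ is $\widetilde VPV^{-1}$. By the Neumann series, this inverse is within $2\tau/(1-2\tau)$ of the identity. Its compression to the coordinates $0,\dots,n-1$ is $V_n^TV_n^{-1}$, which proves ii). □

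The next theorem makes no assumption on the errors.

**Theorem 3.2** *Let $E$ be a uniformly convex and smooth Banach space, and let $A:E\to2^{E^*}$ be maximal monotone with $S=A^{-1}0\ne\emptyset$. Let $2\le N\le\infty$ and $\beta>0$ satisfy $\tau=\beta h_N(E)<1/7$. Then, for all $u\in E$, $e_k\in E$ and $\varepsilon_k\ge0$, every run of (1.3)–(1.4) satisfies*

$$[d]_n\le\frac1{1-7\tau}\left(\frac{\operatorname{dist}(u,S)}{\min\{n,N\}^\beta}+\delta_n\right),\qquad n\ge1.\tag{3.1}$$

*Proof* Let $p=P_Su$, $b_k=1-a_1-\dots-a_k$ and $f_k=e_k+b_k(u-p)$. By (2.1),

$$y-p=T_n(1/L)(f-d).$$

Take $Z$ from Lemma 3.1 and denote its row sums by $\sigma_j$. Since $Jd_k\in rA^{\varepsilon_k}y_k$ and $0\in Ap$, Lemma 2.1 gives

$$\begin{aligned}
\sum_{j,k}Z_{jk}\langle y_k-p,Jd_j\rangle&=\sum_{j<k}|Z_{jk}|\langle y_j-y_k,Jd_j-Jd_k\rangle+\sum_j\sigma_j\langle y_j-p,Jd_j\rangle\\
&\ge-2r\sum_jZ_{jj}\varepsilon_j\ge-4rn\bar\varepsilon_n.
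\end{aligned}$$

With $M=Z\,T_n(1/L)$, this reads $\langle Md,Jd\rangle\le\langle Mf,Jd\rangle+4rn\bar\varepsilon_n$. By Lemma 3.1 ii),

$$\frac{1-4\tau}{1-2\tau}[d]_n^2\le\frac1{1-2\tau}[f]_n[d]_n+4r\bar\varepsilon_n.$$

Solving this quadratic inequality, we get

$$(1-4\tau)[d]_n\le[f]_n+2\sqrt{r\bar\varepsilon_n}\le[b]_n\|u-p\|+\delta_n.\tag{3.2}$$

For $k<N$, (2.2) and $1-q^j\le j/N$ yield

$$0\le b_k\le(k+1)^{-\beta}+\frac\beta N\sum_{j=1}^kj^{-\beta}\le\frac{(k+1)^{-\beta}}{1-\beta}.$$

Since $\{b_k\}$ is nonnegative and decreasing and $\beta\le\tau$, it follows that

$$[b]_n\le\frac{\min\{n,N\}^{-\beta}}{(1-\beta)\sqrt{1-2\beta}}\le\frac{\min\{n,N\}^{-\beta}}{1-3\tau}.$$

Together with (3.2), this proves (3.1). □

*Remark 3.3* a) The factor in (3.1) cannot be smaller than $1$. If $A$ is the normal cone operator of $\{0\}$, $u=0$ and $\varepsilon_k=0$, then $d_k=e_k$.

b) Errors in the output of the resolvent are also covered. If $y_k+e_k'$ is used in place of $y_k$, we obtain (1.3) with $e_n=\sum_{k=1}^na_ke'_{n-k}$, and $[e]_n\le[e']_n$.

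By Lemma 2.3, we can make $\beta h_N$ and $N^{-\beta}$ small at the same time. This leads to strong convergence.

**Theorem 3.4** *Let $E$ and $A$ be as in Theorem 3.2, and let $u\in E$. Let $1<\lambda_j\le\log N_j<\infty$ with $\lambda_j\to\infty$, and put $\beta_j=\log\lambda_j/\log N_j$. For each $j$, perform $N_j$ steps of (1.3)–(1.4) with parameters $(\beta_j,N_j)$. For this run, let $x_j$ be the arithmetic mean of $y_0,\dots,y_{N_j-1}$, and put $D_j=[d]_{N_j}$ and $\Delta_j=\delta_{N_j}$. Then*

i) $\limsup_jD_j\le\limsup_j\Delta_j$;

ii) *if $\lambda_j\Delta_j\to0$, then $\{x_j\}$ converges strongly to $P_Su$.*

*Proof* Let $R=\operatorname{dist}(u,S)$. By Lemma 2.3, $\beta_jh_{N_j}\to0$. So Theorem 3.2 gives

$$D_j\le(1+o(1))(R/\lambda_j+\Delta_j),$$

which proves i).

Suppose that $\lambda_j\Delta_j\to0$. The Taylor coefficients of $1/L$ are positive and have sum $\lambda_j$. Hence, by (2.1),

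$$\|x_j-u\|\le[y-u]_{N_j}\le\lambda_j(\Delta_j+D_j)\le R+o(1).\tag{3.3}$$

Let $x^*\in Ax$. Averaging the inequalities $\langle x-y_k,x^*-Jd_k/r\rangle\ge-\varepsilon_k$, we get

$$\langle x-x_j,x^*\rangle\ge-\bar\varepsilon_{N_j}-\frac1r[x-y]_{N_j}D_j.$$

The right side tends to $0$. By maximality, every weak cluster point of the bounded sequence $\{x_j\}$ lies in $S$, and by (3.3) it equals $P_Su$. Thus $x_j-u\rightharpoonup P_Su-u$ and $\|x_j-u\|\to R$. The Kadec–Klee property proves ii). □

Part i) requires no knowledge of the errors. If $\Delta_j\le\eta_j$ for a prescribed positive null sequence $\{\eta_j\}$, then ii) applies with $\lambda_j=1+\eta_j^{-1/2}$.

We now show that the appearance of $h_N$ is unavoidable. Kwapień and Pełczyński [17] proved that triangular truncation increases the spectral norm by at most a factor of order $\log N$. We need the following vector-valued refinement, which we prove by transference.

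**Lemma 3.5** *Let $B$ be a real $N\times N$ matrix, $N\ge2$, and let $B^\sharp$ have entries $\operatorname{sgn}(j-k)B_{jk}$. Then*

$$\|B^\sharp\|_{\mathbb R}\le\frac{15\log N}{h_N(E)}\|B\|_E.$$

*Proof* Choose unit vectors $x\in\ell_2^N(E)$ and $x^*\in\ell_2^N(E^*)$ with $\langle H_Nx,x^*\rangle\ge0.95h_N$, and extend them by zero. The functions

$$w=\sqrt2\sum_kx_k\mathbf1_{[k,k+1/2)},\qquad w^*=\sqrt2\sum_kx_k^*\mathbf1_{[k,k+1/2)}$$

have $L_2$ norm one. Put $\gamma_l=\sum_k\langle x_k,x^*_{k+l}\rangle$. Then $|\gamma_l|\le1$, $\sum_{l\ne0}\gamma_l/l=\langle H_Nx,x^*\rangle$, and

$$\Gamma(s):=\int_{\mathbb R}\langle w(t),w^*(t+s)\rangle\,dt=\sum_l\gamma_l(1-2|s-l|)_+.$$

The odd function $\psi(s)=\Gamma(s)-\Gamma(-s)$ is supported in $\{1/2\le|s|\le N\}$. For $l\ge1$,

$$0\le\int_0^\infty(1-2|s-l|)_+\frac{ds}s-\frac1{2l}=\int_0^{1/2}\frac{2t^2(1-2t)}{l(l^2-t^2)}\,dt\le\frac1{36l^3}.$$

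Consequently,

$$\Psi:=\int_0^\infty\psi(s)\frac{ds}s\ge\frac12\langle H_Nx,x^*\rangle-0.07\ge0.4h_N.$$

Let $\xi,\eta\in\mathbb R^N$ be unit vectors. For every real $s$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_{j,k}B_{jk}\xi_j\eta_k\Gamma((j-k)s)\Big|=\Big|\int_{\mathbb R}\sum_{j,k}B_{jk}\langle\eta_kw(t+ks),\xi_jw^*(t+js)\rangle\,dt\Big|\le\|B\|_E.$$

The same sum with $\psi$ in place of $\Gamma$ is therefore bounded by $2\|B\|_E$. Integrate it over $[1/(2N),N]$ with respect to $ds/s$. The integral of $\psi((j-k)s)$ equals $\operatorname{sgn}(j-k)\Psi$, so

$$\Psi\,|\langle B^\sharp\eta,\xi\rangle|\le2\log(2N^2)\|B\|_E\le6\log N\,\|B\|_E.$$

The lemma follows. □

Let $K\ge1$. We call a stationary method *$K$-stable in a space $X$* if

$$\liminf_{n\to\infty}\|d_n\|\le K\limsup_{n\to\infty}\|e_n\|$$

for every maximal monotone operator $A$ on $X$, every $u\in A^{-1}0$, and every run with bounded $\{e_n\}$ and $\varepsilon_n=0$. This is a weak requirement, since it concerns only runs which start at a solution. It follows from (3.1) with $K=1/(1-7\tau)$.

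**Theorem 3.6** *Let $E$ be a uniformly convex and smooth Banach space, and let a stationary method be $K$-stable in $\ell_2(E)$. For every integer $N\ge2$ and every $u\ne0$ in $\ell_2(E)$, there is a maximal monotone operator with $S=\{0\}$ whose error-free run satisfies*

$$\|d_n\|\ge\frac{\|u\|}{1+\log N}\,N^{-150K^3/h_N(E)},\qquad0\le n<N.\tag{3.4}$$

*Proof* We divide the proof into five steps. In the first three, $m\ge2$ is fixed, $Y=\ell_2(\mathbb Z/m\mathbb Z;E)$, and $U$ is the cyclic shift. A function $\phi$ on the $m$th roots of unity with $\phi(\bar\zeta)=\overline{\phi(\zeta)}$ defines a real circulant matrix $\phi(U)$ with symbol $\phi$.

*Step 1: Periodic runs.* For $y,d\in Y$ and $1\le k<m$, put

$$\begin{gathered}
Q_0(y,d)=\langle y,Jd\rangle,\qquad Q_k(y,d)=\langle(2I-U^k-U^{-k})y,Jd\rangle,\\
F(y,d)=K^2\|d+L(U)y\|^2-\|d\|^2.
\end{gathered}$$

We claim that, for every finite family $(y^l,d^l)$,

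$$\sum_lQ_k(y^l,d^l)\ge0\ \text{ for }0\le k<m\quad\Longrightarrow\quad\sum_lF(y^l,d^l)\ge0.\tag{3.5}$$

Regard $\mathbf y_n=(y^l_{n+j})_{l,j}$ and $\mathbf d_n=(d^l_{n+j})_{l,j}$, where $j\in\mathbb Z/m\mathbb Z$, as elements of $\ell_2(E)$. Then

$$\langle\mathbf y_n,J\mathbf d_n\rangle=\sum_lQ_0(y^l,d^l),\qquad\langle\mathbf y_{n+k}-\mathbf y_n,J\mathbf d_{n+k}-J\mathbf d_n\rangle=\sum_lQ_k(y^l,d^l).$$

So $(0,0)$ and the pairs $(\mathbf y_n,J\mathbf d_n/r)$ form a monotone set. Extend it to a maximal monotone operator. With starting point $0$ and the bounded errors

$$e_n=\mathbf d_n+\mathbf y_n-\sum_{k=1}^na_k\mathbf y_{n-k},$$

the method produces the iterates $\mathbf y_n$ and the residuals $\mathbf d_n$. We have $\|\mathbf d_n\|^2=\sum_l\|d^l\|^2$. Since $\sum|a_k|<\infty$, we also have $\|e_n\|^2\to\sum_l\|d^l+L(U)y^l\|^2$. Thus $K$-stability gives (3.5).

*Step 2: Separation.* The finite sums of values of $(F,Q_0,\dots,Q_{m-1})$ form a convex cone in $\mathbb R^{m+1}$, because these functions are homogeneous of degree two. By (3.5), this cone does not meet $(-\infty,0)\times(0,\infty)^m$. Hence there are $\mu,\mu_0,\dots,\mu_{m-1}\ge0$, not all zero, such that $\sum\mu_kQ_k\le\mu F$.

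If $y=d\ne0$ is supported at one point, all the $Q_k$ are positive. So $\mu>0$, and we may take $\mu=1$. We obtain

$$\langle Z(U)y,Jd\rangle+\|d\|^2\le K^2\|d+L(U)y\|^2,\qquad y,d\in Y,\tag{3.6}$$

where $Z(\zeta)=\mu_0+\sum_{k=1}^{m-1}\mu_k|1-\zeta^k|^2\ge0$.

*Step 3: The argument of $L$ is a bounded multiplier.* By monotonicity of $J$, $Q_k(y,ty)\ge0$ for $t>0$. So (3.6) with $d=ty$ shows that $tI+L(U)$ is invertible and

$$\|t(tI+L(U))^{-1}\|_E\le K.$$

Let $\Pi$ be the circulant projection whose symbol is the indicator of $\{L\ne0\}$. Letting $t\to0$, we get $\|I-\Pi\|_E\le K$, and so $\|\Pi\|_E\le K+1$.

Let $M$ be the circulant whose symbol is $Z/L$ where $L\ne0$, and $1$ elsewhere. For $f,d\in Y_0=\Pi Y$, choose $y\in Y_0$ with $L(U)y=f-d$. Then (3.6) becomes

$$\langle Mf,Jd\rangle+\|d\|^2\le\langle Md,Jd\rangle+K^2\|f\|^2.\tag{3.7}$$

Taking $f=0$, we get

$$\langle Md,Jd\rangle\ge\|d\|^2,\qquad d\in Y_0.\tag{3.8}$$

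Applied to sequences with values in a one-dimensional subspace of $E$, this shows that the symbol of $M$ has real part at least $1$. Hence $Z(\zeta)>0$ and $\operatorname{Re}L(\zeta)>0$ at each $m$th root of unity with $L(\zeta)\ne0$.

Let $\nu$ be the norm of $M$ on $Y_0$. If $\nu>0$, the choice $d=Mf/(2\nu)$ in (3.7) gives $\|Mf\|^2\le4K^2\nu\|f\|^2$. Thus $\nu\le4K^2$. By (3.8), $(I+s(M-I))^{-1}$ has norm at most $1$ on $Y_0$ for $0\le s\le1$. The principal logarithm

$$\log M=\int_0^1(M-I)(I+s(M-I))^{-1}\,\Pi\,ds$$

therefore satisfies $\|\log M\|_E\le(4K^2+1)(K+1)\le10K^3$. The transpose of a circulant has the same norm, since it is obtained by conjugating with the reflection $j\mapsto-j$.

Put $\theta=\arg L$ where $L\ne0$, and $\theta=0$ elsewhere. The symbol of $\log M-(\log M)^T$ is $-2\mathrm i\theta$. Hence

$$\|(-2\mathrm i\theta)(U)\|_E\le20K^3.\tag{3.9}$$

*Step 4: From the argument to the size of $1/L$.* Since $m$ was arbitrary and $L$ is continuous on the closed unit disc, $\operatorname{Re}L\ge0$ on the unit circle. As $L(0)=1$, we have $\operatorname{Re}L>0$ in the open disc. There we can write

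$$-\log L(\zeta)=\sum_{k\ge1}\ell_k\zeta^k,\qquad\ell_k\in\mathbb R.$$

The zeros of $L$ on the circle form a closed set of measure zero. Off this set, $\theta$ is continuous and is the radial limit of the bounded function $\arg L$. Thus $\theta$ is Riemann integrable. By bounded convergence, the Fourier coefficients of $-2\mathrm i\theta$ at $k$, $0$ and $-k$ are $\ell_k$, $0$ and $-\ell_k$, for $k\ge1$.

The entries of the matrix in (3.9) are Riemann sums for these coefficients. As $m\to\infty$, its upper left $N\times N$ corner therefore tends to $W-W^T$, where $W=T_N(-\log L)$. So $\|W-W^T\|_E\le20K^3$. Since $(W-W^T)^\sharp=W+W^T$, Lemma 3.5 gives

$$\|W+W^T\|_{\mathbb R}\le\frac{300K^3\log N}{h_N}.$$

Differentiating $\|e^{tW}\xi\|^2$ in $t$, for $\xi\in\mathbb R^N$, we conclude that

$$\|T_N(1/L)\|_{\mathbb R}=\|e^W\|_{\mathbb R}\le\exp\big(\tfrac12\|W+W^T\|_{\mathbb R}\big)\le N^{150K^3/h_N}.$$

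*Step 5: A slow run.* Let $s_n$ be the coefficient of $\zeta^n$ in $1/((1-\zeta)L(\zeta))$, so that $s_0=1$. We bound $s_n$ by Landau's classical argument. Let $\xi\in\mathbb R^N$ consist of the first $N$ coefficients of $(1-\zeta)^{-1/2}$. Then $\xi_k=\prod_{j=1}^k(1-1/(2j))\le(k+1)^{-1/2}$. For $n<N$, Step 4 gives

$$s_n=\sum_{j\le n}\xi_{n-j}\big(T_N(1/L)\xi\big)_j\le(1+\log N)\,N^{150K^3/h_N}.\tag{3.10}$$

Put $s=\max_{n<N}s_n$, and let $A$ be the subdifferential of $x\mapsto\|u\|\|x\|/(rs)$. Then $S=\{0\}$. For $n<N$, define

$$d_n=u/s,\qquad y_n=(1-s_n/s)u.$$

These sequences satisfy (2.1) with $e=0$. Each $y_n$ is a nonnegative multiple of $u$, so $Jd_n\in rAy_n$. They are therefore the first $N$ terms of the error-free run, and (3.10) yields (3.4). □

To compare the two bounds, define

$$\rho_K(N)=\inf\ \sup\ \min_{n<N}\|d_n\|.$$

The infimum is over all stationary methods which are $K$-stable in $\ell_2(E)$; their coefficients may depend on $N$. The supremum is over all maximal monotone operators on $\ell_2(E)$ and their error-free runs with $\operatorname{dist}(u,S)\le1$.

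**Corollary 3.7** *Let $E$ be a uniformly convex and smooth Banach space, and let $K>1$. For all $N\ge2$,*

$$\frac{N^{-150K^3/h_N(E)}}{1+\log N}\le\rho_K(N)\le K\,N^{-(K-1)/(7Kh_N(E))}.$$

*Consequently, there are $c_K,C_K>0$, depending only on $K$, such that for all sufficiently large $N$,*

$$N^{-C_K/h_N(E)}\le\rho_K(N)\le N^{-c_K/h_N(E)}.$$

*Proof* The lower bound is Theorem 3.6. For the upper bound, apply Theorem 3.2 in $\ell_2(E)$ with $\beta=(K-1)/(7Kh_N)$. By Lemma 2.3, $\log\log N=o(\log N/h_N)$, so the factors $K$ and $1+\log N$ can be absorbed into the exponents. □

**Corollary 3.8** *For a uniformly convex and smooth Banach space $E$, the following are equivalent:*

i) *$E$ is a UMD space.*

ii) *For every $K>1$, there is $\beta\in(0,1)$ such that the method with symbol $(1-\zeta)^\beta$ satisfies*
$$[d]_n\le K\big(\operatorname{dist}(u,S)\,n^{-\beta}+\delta_n\big),\qquad n\ge1,$$
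*for every maximal monotone operator on $\ell_2(E)$ with $S\ne\emptyset$ and every run.*

iii) *For some $\beta\in(0,1)$ and $K\ge1$, the method with symbol $(1-\zeta)^\beta$ is $K$-stable in $\ell_2(E)$.*

iv) *There are $K>1$ and $\gamma>0$ such that $\rho_K(N)\le N^{-\gamma}$ for infinitely many $N$.*

*Proof* By Lemma 2.2 and Theorem 3.2 with $N=\infty$, i) implies ii). Clearly ii) implies iii) and iv).

If iii) holds, then $s_{N-1}=\prod_{k=1}^{N-1}(1+\beta/k)\ge N^\beta$. Since $\{h_N\}$ is nondecreasing, (3.10) gives $h_\infty\le150K^3/\beta$. If iv) holds, Corollary 3.7 gives $h_\infty\le150K^3/\gamma$ in the same way. In both cases, i) follows from Lemma 2.2. □

*Remark 3.9* a) There are superreflexive spaces without the UMD property [3], and they can be renormed to be uniformly convex and uniformly smooth [11]. For such a space $E$, Theorems 3.2 and 3.4 apply in $\ell_2(E)$, but no stable stationary method has a polynomial worst-case rate there.

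b) Theorem 3.6 concerns stationary methods only. We do not know whether it extends to time-dependent coefficients, and it makes no claim about nonlinear rules such as (1.2). Estimate (3.1) bounds the mean square of the residuals, and hence the smallest one, but not necessarily the last one. Unlike [27], we treat a single operator.

## 4 Applications

In this section, $N$ is finite and $\beta h_N(E)<1/7$. We put

$$K=\frac1{1-7\beta h_N(E)},\qquad\omega=\operatorname{dist}(u,S)N^{-\beta}+\delta_N.$$

### 4.1 The Minimum Point Problem

Let $g:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with $S=\arg\min g\ne\emptyset$. The operator $\partial g$ is maximal monotone, and the $\varepsilon$-subdifferential satisfies $\partial_\varepsilon g\subset(\partial g)^\varepsilon$.

**Theorem 4.1** *Suppose that a run of (1.3)–(1.4) satisfies $Jd_k\in r\partial_{\varepsilon_k}g(y_k)$ for $k<N$. Then $[d]_N\le K\omega$, and the mean $x$ of $y_0,\dots,y_{N-1}$ satisfies*

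$$g(x)-\min g\le3K^2N^\beta\omega^2/r.$$

*Under the conditions of Theorem 3.4 ii), the means of successive runs converge strongly to the minimizer nearest to $u$.*

*Proof* The first and last assertions follow from Theorems 3.2 and 3.4. Let $p=P_Su$. As in (3.3),

$$[y-p]_N\le\|u-p\|+N^\beta(\delta_N+K\omega)=(1+K)N^\beta\omega.$$

Now average the inequalities $g(y_k)-g(p)\le\langle y_k-p,Jd_k\rangle/r+\varepsilon_k$, and use convexity and $\bar\varepsilon_N\le\omega^2/(4r)$. □

### 4.2 Variational Inequalities

Let $C\subset E$ be nonempty, closed and convex, and let $F:C\to E^*$ be monotone and hemicontinuous. Suppose that the set

$$S=\{p\in C:\langle x-p,Fp\rangle\ge0\text{ for all }x\in C\}$$

is nonempty. The sum $A$ of $F$ and the normal cone operator of $C$ is maximal monotone, and $A^{-1}0=S$ (see [23]).

**Theorem 4.2** *Let $z_k$ be given by (1.3)–(1.4), and let $y_k\in C$ satisfy*

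$$\langle x-y_k,rFy_k+J(y_k-z_k)\rangle\ge-r\varepsilon_k\quad\text{for all }x\in C.$$

*Then there is $k<N$ such that*

$$\langle x-y_k,Fy_k\rangle\ge-\frac{K\omega}r\|x-y_k\|-\varepsilon_k\quad\text{for all }x\in C.$$

*Under the conditions of Theorem 3.4 ii), the means of successive runs converge strongly to $P_Su$.*

*Proof* For $x^*\in Ax$, monotonicity of $F$ and the definition of the normal cone give $\langle x-y_k,x^*\rangle\ge\langle x-y_k,Fy_k\rangle$. Hence $Jd_k\in rA^{\varepsilon_k}y_k$. By Theorem 3.2, $\|d_k\|\le K\omega$ for some $k<N$, which proves the first assertion. The second is Theorem 3.4 ii). □

## 5 A Test Example

Take $E=\mathbb C$, regarded as the Euclidean plane. Let $r=1$, $u=0$ and $Ay=\mathrm i\sigma y$, where $\sigma\ne0$ is real. For $|\zeta|=1$, the sequences $y_n=\zeta^{-n}$ and $d_n=\mathrm i\sigma y_n$ form a run of (1.3) with $\varepsilon_n=0$ and $|e_n|\to|\mathrm i\sigma+L(\zeta)|$. If $L(\zeta)\ne0$, then

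$$\sup_{\sigma\ne0}\ \lim_{n\to\infty}\frac{|d_n|}{|e_n|}=\frac{|L(\zeta)|}{|\operatorname{Re}L(\zeta)|}.$$

For $L(\zeta)=(1-q\zeta)^\beta$, the supremum of this ratio over the circle is $1/\cos(\beta\arcsin q)$. The case $\beta=1$ is the Tikhonov regularized proximal method, and $\beta=q=1$ is (1.1). Table 1 compares it with $\beta=1/25$ for equal values of $L(1)$, the limiting weight of $u$ in $z_n$. The entries come from the closed formula.

**Table 1** Amplification of errors for plane rotations

| $L(1)$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ | $0$ |
|---|---|---|---|---|
| $\beta=1$ | 7.09 | 70.7 | 707 | $\infty$ |
| $\beta=1/25$ | 1.002 | 1.002 | 1.002 | 1.002 |

Thus the classical method is not $K$-stable for any $K$, even in the plane, and its Tikhonov version loses stability as the regularization is removed. The fractional method remains stable, at the cost of storing past iterates and converging more slowly. We have not tried to optimize the numerical constants in Section 3.
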